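# A GRADIENT CRITERION FOR UNSAFEGUARDED INERTIA THROUGH A NONEXPANSIVE MAPPING IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peter, Mebawondu, Ugwunnadi, Pillay and Narain treat split variational inequalities by a viscosity method with inertial step $x_n+\theta_n(S_nx_n-S_nx_{n-1})$, where the $S_n$ are nonexpansive and $\theta_n$ is capped at each iteration. We ask for which fixed mappings $S_n=S$ the cap can be replaced by a constant $\theta>0$. Let $\eta\in(0,1]$ be the relaxation parameter. If $\eta(1+\theta)<1$, the method converges strongly for all demiclosed quasi-nonexpansive problems if and only if $S$ is a gradient. No smoothness of $S$ is assumed. If $\eta\theta<1$, the space is infinite dimensional and $S$ is continuously differentiable, the same criterion holds for split feasibility problems with a constant anchor. Necessity in the second result is proved by using concentration of measure to replace the nonlinear part of $S$ by a rotation-equivariant mapping.

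**Keywords:** Split variational inequality, split feasibility, inertial term, viscosity method, gradient mapping, concentration of measure.

## 1. Introduction

Let $H$ and $H_2$ be real Hilbert spaces, let $C\subset H$ and $Q\subset H_2$ be nonempty closed convex sets, and let $T:H\to H_2$ be bounded and linear. For an operator $B$ on $H$, write $VI(B,C)$ for the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. Given also an operator $A$ on $H_2$ and a mapping $\Gamma$ on $H$, consider the problem

$$\text{find } x\in VI(B,C)\cap \operatorname{Fix}\Gamma\ \text{ with }\ Tx\in VI(A,Q). \tag{1.1}$$

For $\Gamma=I$ this is the split variational inequality of Censor, Gibali and Reich [4]. If also $A=0$ and $B=0$, it is the split feasibility problem [3].

Peter et al. [16] proposed a method for (1.1) that combines subgradient extragradient steps, viscosity approximation [14] with weights $\alpha_n$, and the extrapolation

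$$w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}). \tag{1.2}$$

The $S_n$ are arbitrary nonexpansive mappings, which we call *twists*. The examples in [16] use the pointwise sine on $L_2([0,1])$ and the right shift on $\ell_2$. A safeguard on $\theta_n$ enforces $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

For ordinary inertia, $S_n=I$, safeguards can often be avoided. Alvarez and Attouch [1] obtained weak convergence of the inertial proximal method for constant $\theta<1/3$; see [10, 11] for fixed point iterations. Okeke, Adamu and Okorie [15] obtained strong convergence without a safeguard for split feasibility problems. More general perturbations of forward-backward splitting appear in [13, 17]. There the update contains a correction term, or the perturbation obeys a norm condition at each iteration.

**Remark 1.1.** The results above leave the role of the twist undetermined.

1. Under the safeguard of [16], the last term of (1.2) is a negligible error, so the analysis cannot distinguish one twist from another.
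2. The results of [1, 10, 11, 15] use differences of the iterates themselves.

We therefore ask: *for which nonexpansive $S$ does strong convergence persist with $S_n=S$ and a constant $\theta>0$?* With relaxation parameter $\eta\in(0,1]$, we prove the following.

1. Every gradient twist is safe. This holds for demiclosed quasi-nonexpansive problems when $\eta(1+\theta)<1$, and for smooth convex minimization when $\eta\theta<1$ (Theorem 4.3). The first class includes (1.1) with quasimonotone operators and constant step sizes, under the continuity and Minty assumptions of Lemma 3.3.
2. If $\eta\theta<1$, every non-gradient twist fails on a monotone affine variational inequality over a plane (Theorem 4.5).
3. If $\eta\theta<1$ and $\dim H=\infty$, every non-gradient twist of class $C^1$ fails on a split feasibility problem, for a constant anchor and suitable weights $\alpha_n$ (Theorem 4.9).

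In particular, the two twists of [16] behave in opposite ways. We know of no published necessary condition on the twist.

The first proof combines the energy of [1] with the Bregman three-point identity [5]. The third uses a twisted version of self-contracted curves [6] and, as in Hundal's example [8], turns an orbit through more and more new directions. Its main difficulty is that the orbit gains distance only at second order in the length of an edge, whereas the nonlinearity of $S$ acts at first order. We overcome this by placing the new directions at random, in the spirit of Milman's proof of Dvoretzky's theorem.

Section 2 collects preliminaries and Section 3 states the algorithm. Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We write $P_D$ for the metric projection onto $D$ and $t^+=\max\{t,0\}$. The letters $c$ and $K$ denote positive constants that may change from line to line.

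**Definition 2.1.** A mapping $U:H\to H$ is

(a) *quasi-nonexpansive* if $\operatorname{Fix}U\ne\emptyset$ and $\|Ux-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}U$;

(b) *demiclosed* if $x_k\rightharpoonup x$ and $Ux_k-x_k\to0$ imply $Ux=x$;

(c) *quasimonotone* if $\langle Ux,y-x\rangle>0$ implies $\langle Uy,y-x\rangle\ge0$;

(d) a *gradient* if $U=\nabla\sigma$ for a differentiable, not necessarily convex, function $\sigma$.

A point $q\in D$ is a *Minty solution* for $(A,D)$ if $\langle Ay,y-q\rangle\ge0$ for all $y\in D$. For pseudomonotone $A$, every point of $VI(A,D)$ is one.

If $F$ is convex, $\nabla F$ is nonexpansive and $t=w-\nabla F(w)$, then by [2, Lemma 2.3]

$$F(t)+\tfrac12\|t-x\|^2\le F(x)+\tfrac12\|w-x\|^2\qquad(x\in H). \tag{2.1}$$

**Lemma 2.2** ([18]). *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Suppose that $\limsup b_{n_k}\le0$ whenever $\liminf(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

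**Lemma 2.3** ([7], [12, Chapter 5]). *Let $j\ge3$, let $G$ be Haar distributed on $SO(j)$, and let $\varphi$ be $L$-Lipschitz for the Hilbert–Schmidt distance. Then $\mathbb P(|\varphi(G)-\mathbb E\varphi(G)|\ge t)\le2e^{-cjt^2/L^2}$ for $t>0$, with an absolute constant $c$.*

**Lemma 2.4.** *If $S:H\to H$ is Lipschitz and is not a gradient, there are a point $p$ and a two-dimensional subspace $V$ such that the mapping $V\ni v\mapsto P_VS(p+v)$ is differentiable at $0$ with a nonsymmetric derivative.*

*Proof.* If $\oint\langle Sx,dx\rangle$ vanishes around every triangle, then $\sigma(x)=\int_0^1\langle S(tx),x\rangle dt$ satisfies $\nabla\sigma=S$. So some triangle has nonzero circulation. Apply Rademacher's theorem and Green's formula for Lipschitz fields in its plane. □

## 3. Proposed algorithm

**Assumption 3.1.**

**Condition A:**

1. $S:H\to H$ is nonexpansive and $f:H\to H$ is a contraction with coefficient $\tau<1$.
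2. $0<\eta\le1$, $\theta>0$ and $\vartheta:=\eta\theta<1$.
3. $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Condition B:** $U:H\to H$ satisfies $\Omega:=\operatorname{Fix}U\neq\emptyset$ and one of the following.

- **(B1)** $U$ is quasi-nonexpansive and demiclosed, and $\eta(1+\theta)<1$.
- **(B2)** $U=I-\nabla F$, where $F$ is convex, $\min F=0$ and $\nabla F$ is nonexpansive.

**Algorithm 3.2.** Choose $x_0,x_1\in H$. For $n\ge1$:

**Step 1:** $w_n=x_n+\theta(Sx_n-Sx_{n-1})$.

**Step 2:** $y_n=(1-\eta)x_n+\eta Uw_n$.

**Step 3:** $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n$.

To recover the method of [16], let $A$ be $L$-Lipschitz, $\lambda>0$, $\beta\ge1$ and $\beta(1+\lambda L)<2$. Define

$$\mathcal E_{A,D}(x)=P_\Phi(x-\beta\lambda Ay),\qquad y=P_D(x-\lambda Ax),\qquad \Phi=\{v:\langle x-\lambda Ax-y,v-y\rangle\le0\}.$$

For $\gamma>0$ with $\gamma\|T\|^2<1$, put

$$Uw=\Gamma\,\mathcal E_{B,C}\big(w+\gamma T^*(\mathcal E_{A,Q}(Tw)-Tw)\big). \tag{3.1}$$

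With this $U$, Algorithm 3.2 is the method of [16] with constant step sizes, $S_n=S$, $\theta_n=\theta$, and weights $(1-\alpha_n)(1-\eta)$ and $(1-\alpha_n)\eta$ in its last step.

Taking $A=0$, $B=0$, $C=H$, $\Gamma=I$, $\gamma=1$ and $\|T\|<1$ gives

$$U=I-\nabla F,\qquad F(x)=\tfrac12\operatorname{dist}(Tx,Q)^2. \tag{3.2}$$

This satisfies (B2) when the split feasibility problem is solvable.

**Lemma 3.3.** *Let $A,B$ be quasimonotone, Lipschitz and sequentially weakly continuous, and let $\Gamma$ be quasi-nonexpansive and demiclosed. Suppose that (1.1) is solvable and that, for each solution $p$, the points $p$ and $Tp$ are Minty solutions for $(B,C)$ and $(A,Q)$. Then (3.1) is quasi-nonexpansive and demiclosed, and its fixed points are the solutions of (1.1).*

*Proof.* We follow the estimates of [16] and [9]. Let $z=\mathcal E_{A,D}(x)$, let $q$ be a Minty solution, and put $\Sigma=\|x-y\|^2+\|y-z\|^2$. Since $q,z\in\Phi$,

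$$\|z-q\|^2\le\|x-q\|^2-\|x-z\|^2-2\beta\lambda\langle Ay,z-y\rangle,$$
$$-2\lambda\langle Ay,z-y\rangle\le\|x-z\|^2-(1-\lambda L)\Sigma.$$

As $\|x-z\|^2\le2\Sigma$, we obtain $\|z-q\|^2\le\|x-q\|^2-(2-\beta-\beta\lambda L)\Sigma$. Using this for both operators in (3.1) gives, for a solution $p$,

$$\|Uw-p\|^2\le\|w-p\|^2-c(\Sigma_A+\Sigma_B).$$

If $w_k\rightharpoonup w$ and $Uw_k-w_k\to0$, both sums tend to zero. The arguments of $\Gamma$ then differ from $w_k$ by $o(1)$, so $\Gamma w=w$.

It remains to show that $x_k\rightharpoonup x$ and $x_k-P_D(x_k-\lambda Ax_k)\to0$ imply $x\in VI(A,D)$. We have $x\in D$ and $\liminf\langle Ax_k,v-x_k\rangle\ge0$ for $v\in D$. If $Ax=0$, we are done. Otherwise $\liminf\|Ax_k\|>0$, so there are $v_k\to v$ with $\langle Ax_k,v_k-x_k\rangle>0$ for large $k$. Quasimonotonicity gives $\langle Av,v-x\rangle\ge0$ in the limit. Replacing $v$ by $x+t(v-x)$ and letting $t\downarrow0$ shows $x\in VI(A,D)$. Thus $w$ solves (1.1). Constant sequences $w_k$ identify $\operatorname{Fix}U$. □

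## 4. Convergence analysis

Write $d_n=x_n-x_{n-1}$ and $r_n=y_n-x_n$. We may translate the origin and subtract a constant from $S$ without changing the algorithm.

**Lemma 4.1.** *Under* (B2), *every nonexpansive twist satisfies*

$$2\eta F(y_n)+\|r_n\|^2\le2\eta F(x_n)+\vartheta^2\|d_n\|^2. \tag{4.1}$$

*Proof.* Apply (2.1) with $w=w_n$ and $x=x_n$. Then use $r_n=\eta(Uw_n-x_n)$ and $F(y_n)\le(1-\eta)F(x_n)+\eta F(Uw_n)$. □

**Lemma 4.2.** *Let Assumption 3.1 hold, let $S=\nabla\sigma$, and suppose $0\in\Omega$. There are numbers $E_n$, comparable to $\|x_n\|^2+\|d_n\|^2$ uniformly in $n$, such that for large $n$*

$$E_{n+1}\le(1-c\alpha_n)E_n-c(\|d_n\|^2+\|r_n\|^2)+2\alpha_n\langle f(0),x_n\rangle+K\alpha_n^2. \tag{4.2}$$

*Proof.* Put $\mathcal D(x,y)=\sigma(x)-\sigma(y)-\langle Sy,x-y\rangle$ and $\mathcal D_n=2\mathcal D(0,x_n)$. Then $|\mathcal D(x,y)|\le\frac12\|x-y\|^2$, and

$$2\langle Sx_n-Sx_{n-1},x_n\rangle=\mathcal D_n-\mathcal D_{n-1}+2\mathcal D(x_n,x_{n-1}).$$

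Under either part of Condition B we have $\|Uw_n\|\le\|w_n\|$. Hence

$$\|y_n\|^2\le\|x_n\|^2+\vartheta(\mathcal D_n-\mathcal D_{n-1})+\vartheta(1+\theta)\|d_n\|^2-\tfrac{1-\eta}{\eta}\|r_n\|^2 .$$

Let $\Psi(x)=\|x\|^2+2\nu\eta F(x)$, where $\nu=0$ under (B1) and $\nu$ is large under (B2). Adding $\nu$ times (4.1) gives

$$\Psi(y_n)\le\Psi(x_n)+\vartheta(\mathcal D_n-\mathcal D_{n-1})+a\|d_n\|^2-b'\|r_n\|^2, \tag{4.3}$$

with $a=\vartheta(1+\theta)+\nu\vartheta^2$ and $b'=(1-\eta)/\eta+\nu$. In both cases we can choose $b$ with

$$\max\{a,\ \vartheta/(1-\vartheta)\}<b<b'.$$

Under (B1) this follows from $\vartheta<1-\eta$ and $1+\theta<1/\eta$. Define

$$E_n=\Psi(x_n)-\vartheta\mathcal D_{n-1}+b\|d_n\|^2.$$

The form $s^2-\vartheta(s+t)^2+bt^2$ is positive definite, and $0\le F(x)\le\frac12\|x\|^2$ under (B2). So $E_n$ is comparable to $\|x_n\|^2+\|d_n\|^2$.

Let $s_n=\|d_n\|+\|r_n\|$. Under (B2), $\nabla F(w_n)=w_n-Uw_n$, so $\|\nabla F(y_n)\|\le Ks_n$. Expanding $x_{n+1}=y_n+\alpha_n(f(x_n)-y_n)$ therefore yields

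$$\begin{aligned}\Psi(x_{n+1})+b\|d_{n+1}\|^2\le{}&\Psi(y_n)+b\|r_n\|^2+2\alpha_n\langle f(x_n)-x_n,x_n\rangle\\&+K\alpha_ns_n(1+\|x_n\|+s_n)+K\alpha_n^2(1+\|x_n\|^2).\end{aligned}$$

Now insert (4.3) and $\langle f(x_n)-x_n,x_n\rangle\le\langle f(0),x_n\rangle-(1-\tau)\|x_n\|^2$. Since $a<b<b'$ and $\alpha_n\to0$, Young's inequality absorbs the last line for large $n$, leaving $K\alpha_n^2$. This proves (4.2). □

**Theorem 4.3.** *Let Assumption 3.1 hold and let $S$ be a gradient. Then every sequence generated by Algorithm 3.2 converges strongly to the point $p=P_\Omega f(p)$.*

*Proof.* The set $\Omega$ is closed and convex, so $p$ exists and is unique. Translate it to $0$. Since $2\langle f(0),x_n\rangle\le\frac c2E_n+K$, (4.2) shows that $\{E_n\}$ is bounded.

Suppose $\liminf(E_{n_k+1}-E_{n_k})\ge0$. Then (4.2) gives $d_{n_k},r_{n_k}\to0$. Hence $w_{n_k}-x_{n_k}\to0$ and $Uw_{n_k}-w_{n_k}\to0$. The mapping $U$ is demiclosed, since under (B2) it is nonexpansive. So all weak cluster points of $\{x_{n_k}\}$ lie in $\Omega$, and $\limsup\langle f(0),x_{n_k}\rangle\le0$. Lemma 2.2 gives $E_n\to0$. □

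We turn to necessity. The next lemma prevents an orbit from landing exactly on the solution.

**Lemma 4.4.** *Let $S$ be nonexpansive with $S0=0$, let $K_0=4/(1-\vartheta)$ and $0<\epsilon\le K_0^{-2}$. Suppose $x_0=x_1\ne0$ and*

$$d_{n+1}=\vartheta(Sx_n-Sx_{n-1})+g_n,\qquad \|g_n\|\le\epsilon(\|x_n\|+\|d_n\|).$$

*Then $\|d_n\|\le K_0\epsilon\|x_n\|$ for all $n$. Moreover $\xi_n:=x_n-\vartheta Sx_{n-1}$ is nonzero, and $\xi_{n+1}=\xi_n+g_n$.*

*Proof.* If the bound holds at $n$, then $\|d_{n+1}\|\le(K_0-2)\epsilon\|x_n\|$ and $\|x_{n+1}\|\ge(1-K_0\epsilon)\|x_n\|$. These give the bound at $n+1$ and show that $x_n$ never vanishes. Finally, $\|\xi_n\|\ge(1-\vartheta-K_0\epsilon)\|x_n\|>0$, and the recursion for $\xi_n$ is immediate. □

**Theorem 4.5.** *Let $S$ be nonexpansive and not a gradient, let Condition* A(2) *hold, and fix $\beta\in[1,2)$. There are an affine plane $\Pi$ and a monotone affine operator $B$ with $VI(B,\Pi)=\{p\}$ for which the following holds. If $\lambda$ is small, $U=\mathcal E_{B,\Pi}$, $f\equiv p$, $0<\alpha_n\le\lambda^2$ and $x_0=x_1\in\Pi\setminus\{p\}$, then $x_n\not\to p$.*

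*Proof.* Take $p,V$ from Lemma 2.4 and normalize $p=0$, $S0=0$. Put $\Pi=V$, $S_V=P_VS|_V$ and $M=I-\vartheta S_V'(0)$. Then $M-M^*=2\kappa J$, where $\kappa>0$ and $J$ is a rotation of $V$ through a right angle. With $B=-JP_V$ we have $VI(B,V)=\{0\}$, and direct computation gives

$$U=\big((1-\beta\lambda^2)I+\beta\lambda J\big)P_V.$$

The iterates stay in $V$, and Lemma 4.4 applies to $S_V$ with $\epsilon=O(\lambda)$. Thus $\|d_n\|=O(\lambda)\|x_n\|$ and

$$g_n=\eta\beta\lambda Jx_n+O(\lambda^2)\|x_n\|,\qquad \xi_n=Mx_n+(O(\lambda)+o(1))\|x_n\|,$$

where $o(1)$ refers to $x_n\to0$.

The form $\mathcal Q(\xi)=\langle M^{-1}\xi,\xi\rangle$ is positive definite, and

$$(M^{-1}+M^{*-1})Mx=2x+2\kappa M^{*-1}Jx.$$

Consequently,

$$\mathcal Q(\xi_{n+1})-\mathcal Q(\xi_n)=2\eta\beta\kappa\lambda\,\mathcal Q(Jx_n)+\lambda(O(\lambda)+o(1))\|x_n\|^2.$$

For small $\lambda$, convergence to $0$ would make the positive sequence $\mathcal Q(\xi_n)$ eventually increasing with limit $0$. This is impossible. □

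That example uses the rotation in $B$. Split feasibility problems supply no rotation, so the orbit must be built differently.

In Lemmas 4.6–4.8, we assume that $\dim H=\infty$, $f\equiv0$, $S0=0$, $S$ is $C^1$ near $0$, and $S'(0)$ is not self-adjoint. Put

$$\Lambda=I-\vartheta S,\qquad M=I-\vartheta S'(0),\qquad R=\Lambda-M,\qquad [x,y]=\langle Mx,y\rangle.$$

Both $\Lambda$ and $\Lambda^{-1}$ are Lipschitz and strongly monotone, and $\Lambda^{-1}$ has Lipschitz constant $1/(1-\vartheta)$. Let $(\cdot,\cdot)$ be the symmetric part of $[\cdot,\cdot]$. Its norm satisfies

$$(1-\vartheta)\|x\|^2\le|x|^2\le2\|x\|^2.$$

Choose $(\cdot,\cdot)$-orthonormal vectors $g_1,g_2$ with $[g_1,g_2]=\kappa>0$.

We first build a polygon for the linear part. It circles in the plane of $g_1,g_2$, which makes it grow. It also drifts into new directions, which keeps later vertices inside the half-spaces defined by earlier edges.

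**Lemma 4.6.** *There are $c\in(0,1)$ and $K$, depending only on $M$, with the following property. Let $q\ne0$ and $V=\operatorname{span}\{g_1,g_2,q\}$. Extend the form to $V\oplus\ell_2$ by $[z+v,z'+v']=[z,z']+(v,v')$, using the usual inner product on $\ell_2$.*

*Then there are points $q_k=z_k+v_k$, with $v_k$ finitely supported, $q_0=q$ and $|q_k|\to\infty$, and numbers $|q|\ge\omega_1\ge\omega_2\ge\dots>0$, such that, with $\Delta q_k=q_k-q_{k-1}$ and $1\le k<l$,*

$$|z_k|+|\Delta q_k|\le K\omega_k,\qquad [\Delta q_k,q_k]\le-c\,\omega_k^2, \tag{4.4}$$
$$[\Delta q_k,q_l]\ge(1-c)[\Delta q_k,q_k]+c\,\omega_k\omega_l. \tag{4.5}$$

*Proof.* By homogeneity assume $|q|=12$. Label the standard basis of $\ell_2$ as $e$ and $e_i$, $i\in\mathbb Z$. Let $\varrho^2=1/(16(1+\kappa))$. We choose a large integer $m$ first and a large number $a$ afterwards. Put

$$D_j=m^{-3/2}(e_j+\dots+e_{j+m-1}),\qquad W_k=\sum_{j=3-m}^kD_j,$$
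$$Z_k=\varrho\big(\cos\tfrac km\,g_1+\sin\tfrac km\,g_2\big),\qquad X_k=\sqrt a\,e+W_k+Z_k\qquad(k\ge3).$$

Since $(D_i,D_j)=m^{-3}(m-|i-j|)^+$, for $k\ge4$ we have $|X_k|^2=|X_{k-1}|^2+1/m$ and

$$[\Delta X_k,X_k]=\frac{m+1}{2m^2}+\varrho^2\Big(1-\cos\frac1m\Big)-\kappa\varrho^2\sin\frac1m .$$

Let $\chi$ be this number plus $1/(16m^2)$. Then $m\chi\to\frac12-\kappa\varrho^2$, so we can fix $m\ge2$ with $0<m\chi<\frac12$.

For $3\le k<l$ and $s=\min\{(l-k)/m,1\}$,

$$(D_k,W_l-W_k)\ge\frac s{4m},\qquad 0\le(W_k,W_l-W_k)\le1.$$

For $k\ge4$ we also have $|[\Delta Z_k,Z_l-Z_k]|\le 2(1+\kappa)\varrho^2s/m=s/(8m)$. Hence

$$[\Delta X_k,X_l-X_k]\ge\frac1{8m^2},\qquad |[X_k,X_l-X_k]|\le2. \tag{4.6}$$

Set

$$\omega_1=\omega_2=\omega_3=a^{-1/2},\qquad \lambda_k=\chi/|X_k|^2,\qquad \omega_k=(1-\lambda_k)\omega_{k-1}\quad(k\ge4),$$

and $q_k=\omega_kX_k$ for $k\ge3$. As $k\to\infty$, $\omega_k$ has order $k^{-m\chi}$, so $|q_k|\to\infty$.

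For $k\ge4$ we have $\Delta q_k=\omega_{k-1}(\Delta X_k-\lambda_kX_k)$. If $a\ge32m$, then (4.6) gives

$$[\Delta q_k,q_k]=-\frac{\omega_{k-1}\omega_k}{16m^2},\qquad [\Delta q_k,q_l]\ge\frac{\omega_{k-1}\omega_l}{32m^2}\quad(l>k).$$

This proves (4.4) and (4.5) for $k\ge4$.

Join $q$ to $q_3$ through $q_1=q/2+3e$ and $q_2=q_3+e$. As $a\to\infty$, uniformly in $q$ and $l$,

$$\begin{aligned}[\Delta q_1,q_1]&=-27,&[\Delta q_1,q_l]&\ge-o(1)&&(l\ge2),\\ [\Delta q_2,q_2]&=-2+o(1),&[\Delta q_2,q_l]&\ge-1-o(1)&&(l\ge3).\end{aligned}$$

Fix $a$ large. Finally, $[\Delta q_3,q_3]=-1$ and $[\Delta q_3,q_l]\ge-(1-\lambda_4)$ for $l\ge4$. Decreasing $c$ and increasing $K$ covers $k=1,2,3$. □

The polygon becomes very long compared with its edges, so a small Lipschitz constant for $R$ does not by itself preserve (4.5). The next lemma deals with this.

**Lemma 4.7.** *There are $\delta,r_0,K>0$ and a closed ball $\mathbb B$ centred at $0$, on which $R$ is $\delta$-Lipschitz, with the following property. Put $\delta_1=2\delta/(1-\vartheta)$.*

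*For every closed subspace $H_0$ of finite codimension and every sufficiently small $q\ne0$, there are $p_0=q,p_1,\dots,p_{k_*}$ in the interior of $\mathbb B$, with $\|p_{k_*}\|>r_0$, such that the vectors $u_k=\Lambda p_k-\Lambda p_{k-1}$ satisfy*

$$\|p_k-p_{k-1}\|+\operatorname{dist}(p_k,H_0)\le K\|q\|,\qquad \langle u_k,p_k\rangle<0, \tag{4.7}$$
$$\langle u_k,p_l-p_k\rangle>\delta_1\|u_k\|\,\|p_l-p_{l-1}\|\qquad(1\le k<l\le k_*). \tag{4.8}$$

*Proof.* Constants in this proof depend only on $M$ and $\vartheta$. We take $\delta$ small in terms of them. Since $R$ is $C^1$ near $0$ and $R'(0)=0$, it is $\delta$-Lipschitz on a ball $\mathbb B$ of some radius $r$. Put $\tilde R=R\circ P_{\mathbb B}$.

**Step 1: averaging.** Let $V$ be as in Lemma 4.6. Choose inductively $b_1,b_2,\dots\in H_0$ with $|b_i|=1$, orthogonal to $V$ and to one another in both arguments of $[\cdot,\cdot]$. Each choice imposes only finitely many linear conditions. Identify these vectors with the basis of $\ell_2$, and put $E_j=\operatorname{span}\{b_1,\dots,b_j\}$.

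Let $G$ be Haar distributed on the rotation group of $(E_j,|\cdot|)$, extended by the identity on $V$. It preserves $[\cdot,\cdot]$. Define $R_j$ on $V\oplus E_j$ by

$$(R_jx,x')=\mathbb E\langle\tilde R(Gx),Gx'\rangle.$$

This mapping is $O(\delta)$-Lipschitz, vanishes at $0$, and commutes with the rotations. For $j\ge3$ it therefore has the form

$$R_j(z+v)=\phi_j(z,|v|)+\psi_j(z,|v|)\frac v{|v|},\qquad \phi_j\in V,\quad\psi_j\in\mathbb R,\quad\psi_j(z,0)=0.$$

The last term is read as zero when $v=0$. By the Arzelà–Ascoli theorem, $(\phi_j,\psi_j)\to(\phi,\psi)$ locally uniformly along a subsequence. The same formula then defines an $O(\delta)$-Lipschitz mapping $\bar R$ on $V\oplus\ell_2$.

For fixed finitely supported $x,x'$, the function $G\mapsto\langle\tilde R(Gx),Gx'\rangle$ has a Lipschitz constant independent of $j$. By Lemma 2.3, along the subsequence,

$$\langle\tilde R(Gx),Gx'\rangle\to(\bar Rx,x')\quad\text{in probability}. \tag{4.9}$$

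**Step 2: radial correction.** Take $q_k=z_k+v_k$ from Lemma 4.6. The equation $\rho+\psi(z_k,\rho)=|v_k|$ has a unique solution $\rho_k=\mu_k|v_k|\ge0$, where $\mu_k=1+O(\delta)$. Put

$$\bar p_k=z_k+\mu_kv_k,\qquad \phi^k=\phi(z_k,\rho_k)\in V.$$

Then $\bar p_0=q$, and

$$[\bar p_k,x']+(\bar R\bar p_k,x')=[q_k,x']+(\phi^k,x'). \tag{4.10}$$

Thus, outside $V$, the correction cancels the nonlinearity exactly.

The equation for $\rho_k$ and (4.4) give $|\rho_k-\rho_{k-1}|=O(\omega_k)$. Hence $|\phi^k-\phi^{k-1}|=O(\delta)\omega_k$. Since $\bar p_k+\bar R\bar p_k=q_k+\phi^k$, we also have $|\bar p_k-\bar p_{k-1}|=O(\omega_k)$.

Using $\bar p_l=\mu_lq_l+(1-\mu_l)z_l$ and $|z_l|\le K\omega_l$, we obtain

$$I_{kl}:=[\Delta q_k,\bar p_l]+(\phi^k-\phi^{k-1},z_l)=\mu_l[\Delta q_k,q_l]+O(\delta)\omega_k\omega_l .$$

For small $\delta$ we have $\mu_k-(1-c)\mu_l\ge c/2$. So (4.4) and (4.5) imply

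$$I_{kk}\le-\tfrac c2\omega_k^2,\qquad I_{kl}-I_{kk}\ge\tfrac c2\omega_k\omega_l\quad(l>k). \tag{4.11}$$

**Step 3: placement.** Let $k_*$ be the first index with $|\bar p_{k_*}|\ge\frac13\sqrt{1-\vartheta}\,r$. The edges have length $O(\|q\|)$. So for small $q$ and any $G$, the points $p_k=G\bar p_k$, $k\le k_*$, lie in the interior of $\mathbb B$. Also $\|p_{k_*}\|>r_0:=\frac15\sqrt{1-\vartheta}\,r$.

By (4.9) and (4.10), we can choose $j$ and $G$ so that the finitely many numbers $\langle u_k,p_l\rangle$ are as close to $I_{kl}$ as we wish. Since $\|u_k\|\,\|p_l-p_{l-1}\|=O(\omega_k\omega_l)$, (4.11) gives (4.8) for small $\delta$, and it gives $\langle u_k,p_k\rangle<0$. The rest of (4.7) follows from (4.4) and $Gv_k\in H_0$. □

A *system* is a function $F=\frac12\sum_i\epsilon_i(h_i^+)^2$, where the $h_i$ are nonconstant continuous affine functions, $\epsilon_i>0$, and $\sum\epsilon_i\|\nabla h_i\|^2<1$. Its *run* is Algorithm 3.2 with $U=I-\nabla F$. We temporarily allow $\alpha_n=0$.

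The next lemma shows that one weak constraint moves the limit of a run along one edge.

**Lemma 4.8.** *Let $F$ be a finite system, let $\alpha_n=0$ eventually, and let the run converge to $q\in\mathbb B$. Suppose that $h_i(q)\le0$ for all $i$, with equality for at most one $i$. Let $q'\in\mathbb B\setminus\{q\}$ satisfy*

$$h_i(q')<-\delta_1\|\nabla h_i\|\,\|q'-q\|\quad\text{for all }i. \tag{4.12}$$

*Put $u=\Lambda q'-\Lambda q$ and $h(x)=\langle u,q'-x\rangle$. For small $\epsilon>0$, the run for $F_\epsilon=F+\frac\epsilon2(h^+)^2$ converges to a zero $q_\epsilon$ of $F_\epsilon$, and $q_\epsilon\to q'$ as $\epsilon\to0$.*

*Proof.* Let $\gamma(t)=\Lambda^{-1}(\Lambda q+tu)$ and $x^t=(1-t)q+tq'$. For $t\in[0,1]$,

$$\|\Lambda x^t-\Lambda q-tu\|\le2\delta t(1-t)\|q'-q\|,$$

so $\|\gamma(t)-x^t\|\le\delta_1t\|q'-q\|$. By (4.12) and continuity, there is $t_0>0$ such that all $h_i\le0$ on $\gamma([0,1+t_0])$. Those with $h_i(q)<0$ are negative on a uniform neighbourhood $\mathcal N$ of this arc.

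Let $h_0$ be the constraint that vanishes at $q$, and put $u_0=-\nabla h_0$. If there is none, omit the corresponding terms below.

Fix a small $\zeta>0$. The implied constants below do not depend on $\zeta$, $\epsilon$ or $n$. Choose $N$, with $\alpha_n=0$ for $n\ge N$, such that the original run satisfies

$$\|x_N-q\|<\zeta,\qquad\|d_N\|<\zeta,\qquad F(x_N)<\zeta^2.$$

For small $\epsilon$, the new run satisfies the same inequalities with $F_\epsilon$. By (4.1), for $n\ge N$ we have $\|d_n\|=O(\zeta)$, $F_\epsilon(x_n)=O(\zeta^2)$ and $d_n\to0$. Smoothness gives $F_\epsilon(w_n)=O(\zeta^2)$.

The vectors $\xi_n=x_n-\vartheta Sx_{n-1}$ satisfy $\xi_{n+1}=\xi_n-\eta\nabla F_\epsilon(w_n)$ and $\Lambda w_n=\xi_n+O(\zeta)$. As long as the preceding points $w_N,w_{N+1},\dots$ lie in $\mathcal N$,

$$\xi_n=\xi_N+a_nu_0+b_nu,\qquad w_n=\Lambda^{-1}(\Lambda q+a_nu_0+b_nu)+O(\zeta).$$

Here $a_N=b_N=0$. The increments of $a_n$ and $b_n$ are $\eta\epsilon_0h_0^+(w_n)$ and $\eta\epsilon h^+(w_n)$. Both are nonnegative and $O(\zeta)$.

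While $b_n\le1+t_0$, strong monotonicity of $\Lambda^{-1}$ gives

$$h_0(w_n)\le h_0(\gamma(b_n))-ca_n+O(\zeta)\le-ca_n+O(\zeta).$$

So $a_n$ can increase only while it is $O(\zeta)$, and it stays $O(\zeta)$. Hence $w_n=\gamma(b_n)+O(\zeta)$ and

$$h(w_n)=\langle u,\gamma(1)-\gamma(b_n)\rangle+O(\zeta). \tag{4.13}$$

The inner product has the sign of $1-b_n$ and modulus at least $c|1-b_n|$. Thus $b_n\le1+O(\zeta)$. For small $\zeta$, induction now shows that $w_n\in\mathcal N$ and $b_n\le1+t_0$ for all $n\ge N$.

The monotone sequences $a_n,b_n$ converge, and therefore so do $x_n$ and $w_n$. Their increments tend to zero, so the common limit $q_\epsilon$ satisfies every constraint. By (4.13), $\lim b_n=1+O(\zeta)$. Hence $q_\epsilon=q'+O(\zeta)$. □

**Theorem 4.9.** *Let $\dim H=\infty$ and let Condition* A(2) *hold. Let $S$ be nonexpansive and continuously Fréchet differentiable near a point $p$ at which $S'(p)$ is not self-adjoint. Let $x_0=x_1\ne p$.*

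*Then there are a compact linear operator $T:H\to\ell_2$ with $\|T\|<1$, a closed convex set $Q\ni Tp$, and weights satisfying Condition* A(3), *such that Algorithm 3.2 with* (3.2) *and $f\equiv p$ satisfies*

$$\liminf\|x_n-p\|=0<\limsup\|x_n-p\|.$$

*Proof.* Normalize $p=0$ and $S0=0$. All constraints will satisfy $h_i(0)<0$, so that

$$\|\nabla F(w)\|\le\Big(\sum\epsilon_i\|\nabla h_i\|^2\Big)\|w\|.$$

Fix $\epsilon_*\in(0,1)$ so small that Lemma 4.4 applies whenever this sum and all $\alpha_n$ are at most $\epsilon_*$.

We construct finite systems $F_j$ and times $1=N_0<N_1'<N_1<N_2'<\cdots$, starting from $F_0=0$. After stage $j$, the weights $\alpha_n$, $n<N_j$, are fixed and positive, and the run for $F_j$ satisfies

$$\|x_{N_i'}\|<1/i,\qquad\|x_{N_i}\|>r_0\qquad(1\le i\le j). \tag{4.14}$$

Each iterate depends continuously on the weights $\epsilon_i\ge0$ and $\alpha_n$. So sufficiently small changes preserve (4.14). Stage $j$ has two parts.

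**Return to the anchor.** Use $F=F_{j-1}$ and $\alpha_n=\alpha:=\epsilon_*/j$ for $n\ge N_{j-1}$. With $\bar\alpha=\alpha/(1-\alpha)$, we have $r_n=d_{n+1}+\bar\alpha x_{n+1}$ and $F(x_{n+1})\le F(y_n)$. By (4.1), the quantity

$$2\eta F(x_n)+\|d_n\|^2+\bar\alpha\|x_n\|^2$$

decreases by at least $\bar\alpha^2\|x_{n+1}\|^2$ at each step. Hence $x_n\to0$.

Choose $N_j'$ with $\alpha(N_j'-N_{j-1})\ge1$ and with $x_{N_j'},d_{N_j'}$ very small. Set $\alpha_n=0$ from then on. Near $0$ all constraints are negative, so $\xi_n$ stays constant and $\|d_{n+1}\|\le\vartheta\|d_n\|$. The run therefore remains near $0$ and converges to $q=\Lambda^{-1}\xi_{N_j'}$. This point is as small as we wish, and it is nonzero by Lemma 4.4.

**Escape.** Apply Lemma 4.7 with $H_0$ the orthogonal complement of the gradients of the existing constraints. If $q$ is small enough, (4.7) shows that these constraints satisfy (4.12) on every edge $(p_{k-1},p_k)$.

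Put $\hat p_0=q$. For $k=1,\dots,k_*$, use Lemma 4.8 to add the constraint

$$x\mapsto\langle\Lambda p_k-\Lambda\hat p_{k-1},\,p_k-x\rangle$$

and obtain a new limit $\hat p_k$ close to $p_k$. The inequalities (4.8), $\langle u_k,p_k\rangle<0$ and those for the old constraints are strict and finite in number. They therefore survive if each $\hat p_k$ is close enough to $p_k$. They ensure (4.12) at the next edge, and they show that only the newest constraint can vanish at $\hat p_k$. They also show that every new constraint is negative at $0$.

Take the new weights so small that they preserve (4.14) for earlier stages, keep $\|x_{N_j'}\|<1/j$, and contribute less than $2^{-j}\epsilon_*$ to $\sum\epsilon_i\|\nabla h_i\|^2$. Call the resulting system $F_j$, and choose $N_j>N_j'$ with $\|x_{N_j}\|>r_0$. Replace the zero weights $\alpha_n$, $N_j'\le n<N_j$, by positive numbers below $\epsilon_*/j$ that are small enough to preserve (4.14). This completes the stage.

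The resulting weights satisfy Condition A(3). Let $F=\lim F_j$. The gradients $\nabla F_j$ converge to $\nabla F$ uniformly on bounded sets, so the run for $F$ satisfies (4.14) for all $i$, with non-strict inequalities. Finally, $F$ has the form (3.2) with

$$Tx=\big(\sqrt{\epsilon_i}\,\langle\nabla h_i,x\rangle\big)_i,\qquad Q=\{y\in\ell_2:\ y_i\le-\sqrt{\epsilon_i}\,h_i(0)\ \text{for all }i\}.$$

The operator $T$ is Hilbert–Schmidt, $\|T\|^2\le\epsilon_*$, and $0\in Q$. □

Say that $S$ is *safe* for a class of pairs $(U,f)$ if Algorithm 3.2 converges strongly to $p=P_\Omega f(p)$ for every pair in the class, all starting points, and all weights satisfying Condition A(3).

**Theorem 4.10.** *Let $S:H\to H$ be nonexpansive and let Condition* A(2) *hold.*

(I) *If $\eta(1+\theta)<1$, the following are equivalent:*

- (a) *$S$ is a gradient;*
- (b) *$S$ is safe for all $U$ satisfying* (B1) *and all contractions $f$;*
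- (c) *$S$ is safe for all mappings* (3.1) *covered by Lemma 3.3 and all constant $f$.*

(II) *If $\dim H=\infty$ and $S$ is continuously Fréchet differentiable, the following are equivalent:*

- (a) *$S$ is a gradient;*
- (d) *$S$ is safe for all $U$ satisfying* (B2) *and all contractions $f$;*
- (e) *$S$ is safe for all solvable split feasibility problems* (3.2) *and all constant $f$.*

*Proof.* Theorem 4.3 gives (a)⇒(b) and (a)⇒(d). Lemma 3.3 gives (b)⇒(c), and (d)⇒(e) is immediate.

The mapping in Theorem 4.5 is (3.1) with $A=0$, $Q=H_2$, $C=\Pi$ and $\Gamma=I$, so (c)⇒(a). If a $C^1$ mapping is not a gradient, Lemma 2.4 gives a point where its derivative is not self-adjoint. Theorem 4.9 then proves (e)⇒(a). □

## 5. Examples

**Example 5.1.** On $L_2([0,1])$, the twist $(Sx)(t)=\sin x(t)$ of [16, Example 5.1] is the gradient of

$$\sigma(x)=\int_0^1(1-\cos x(t))\,dt.$$

By Theorem 4.3 it needs no safeguard under Assumption 3.1. The same holds for projections onto closed convex sets, proximal mappings of convex functions, and self-adjoint operators of norm at most one.

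**Example 5.2.** The twist $Sx=(0,x_1,x_2,\dots)$ of [16, Example 5.2] is not self-adjoint, so Theorem 4.9 applies with $p=0$. For every $\theta\in(0,1/\eta)$, there are a split feasibility problem and admissible weights for which the iterates fail to converge strongly, although the anchor $0$ is itself the minimum-norm solution.

**Example 5.3.** Let $\dim H=\infty$, $\|v\|=1$ and $Sx=\sqrt{1+\|x\|^2}\,v$. This twist is smooth and nonexpansive, and its range lies on a line. Its derivative is not self-adjoint at any point outside $\mathbb Rv$, so Theorem 4.9 applies at each such point.

**Example 5.4.** Let $\dim H=\infty$, and let $C_1,C_2$ be closed half-spaces whose normals are neither parallel nor orthogonal. Each projection $P_{C_i}$ is a gradient. Near a point $p\notin C_2$ with $P_{C_2}p\notin C_1$, the product $P_{C_1}P_{C_2}$ is affine and its linear part is not self-adjoint. By Theorem 4.9, a composition of two safe twists need not be safe.

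## 6. Conclusion

For a fixed nonexpansive twist and $\eta(1+\theta)<1$, the safeguard in (1.2) can be removed for all problems of class (B1) exactly when the twist is a gradient. For $C^1$ twists in infinite dimension and $\eta\theta<1$, split feasibility problems with a constant anchor already force the same condition.

We have not decided whether Theorem 4.10(II) holds without differentiability. The weights $\alpha_n$ in Theorem 4.9 are constructed, and we make no claim there about a prescribed schedule such as $\alpha_n=1/(n+1)$. Twists that vary with $n$ are not treated.
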